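# Tracking Join Sizes with Nearly Instance-Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The tug-of-war signatures of Alon, Gibbons, Matias and Szegedy use $k$ words per relation and track the join size of $F$ and $G$ with error $O(\sqrt{\mathrm{SJ}(F)\,\mathrm{SJ}(G)/k})$, where SJ is the self-join size. This paper replaces that bound by an explicit quantity $\Gamma_k$ that is never larger and can be polynomially smaller. For equality joins of a fixed number of relations on a common attribute, and $k\ge\log_2 t$, signatures of $O_\epsilon(k\log^2 t)$ words achieve error $(1+\epsilon)\Gamma_k$ under insertions and deletions. Here $t$ is the domain size.

We prove a corresponding lower bound for every instance, provided the domain is at least quadratic in the relation size. Consider any tracking scheme with $S$ bits per relation. It may be designed for the instance, but must also handle the instances obtained from it by deleting tuples and renaming values. Our scheme, with $O_\epsilon(S\log^4t)$ words and no knowledge of the instance, has at most $2+\epsilon$ times its error. No scheme with sublinear storage achieves a factor below 2.

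## 1 Introduction

How accurately a join size can be tracked depends on the skew of the data. Let relations $F$ and $G$ have frequency vectors $f$ and $g$ over the domain $D=\{1,\dots,t\}$. Their join size is $\sum_i f_ig_i$, and the self-join size of $F$ is $\mathrm{SJ}(F)=\|f\|^2$. Alon, Gibbons, Matias and Szegedy [AGMS02] gave signatures of $k$ words whose estimate has variance at most $2\,\mathrm{SJ}(F)\mathrm{SJ}(G)/k$. Thus $O(\mathrm{SJ}(F)\mathrm{SJ}(G)/B^2)$ words give constant relative error when the join size is at least $B$ (their Theorem 4.5).

Self-join sizes are a coarse measure of skew, since they may be dominated by values that hardly contribute to the join. We use a finer measure. An *instance* is a list $\mathbf R=(R_1,\dots,R_r)$ of $r\ge2$ relations, each with at most $n\geq 2$ tuples, joined on one common attribute. Let $f_{a,i}$ be the frequency of value $i$ in $R_a$, and let $f_{a,(1)}\ge f_{a,(2)}\ge\cdots$ be the sorted frequencies. Put

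$$w_i=\prod_{a=1}^r f_{a,i},\qquad D_+=\{i:w_i>0\},\qquad J=\sum_i w_i ,$$

so that $J$ is the join size. For an integer $k\ge1$ and $i\in D_+$, let

$$c_i=\max_a\sum_{j>k}\min\Big(1,\frac{f_{a,(j)}}{f_{a,i}}\Big)^2,\qquad V_i=\frac{c_iw_i^2}{k}.$$

The number $c_i$ measures how well $i$ is hidden among the other values once the $k$ most frequent are set aside. Define

$$\Gamma_k(\mathbf R)=\min_{A\subseteq D_+}\Bigg(\sum_{i\in A}w_i+\sqrt{\sum_{i\in D_+\setminus A}V_i}\Bigg).\tag{1}$$

Each value is either given up, at the cost of its contribution, or estimated, at the cost of a variance $V_i$.

**Fact 1.1** *For two relations, let $\bar f,\bar g$ be $f,g$ with their $k$ largest entries set to zero, and let $f_+,g_+$ be their restrictions to $D_+$. Then*

$$\Gamma_k^2\le\frac{\|g_+\|^2\|\bar f\|^2+\|f_+\|^2\|\bar g\|^2}{k}\le\frac{2\,\mathrm{SJ}(F)\,\mathrm{SJ}(G)}{k}.\tag{2}$$

**Proof.** Take $A=\emptyset$ and use $c_i\le\|\bar f\|^2/f_i^2+\|\bar g\|^2/g_i^2$. ∎

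**Tracking join sizes.** For $k\ge\log_2t$, we give signatures of $\mathrm{poly}(r/\epsilon)\,k\log^2t$ words with error at most $(1+\epsilon)\Gamma_k$ (Theorem 2.2). Each relation maintains its signature alone, under insertions and deletions. Words have $\Theta(\log(nt))$ bits. As in [AGMS02], the updates do not depend on the random choices of the scheme, and each guarantee concerns a single query.

**Optimality on every instance.** A *sub-instance* of $\mathbf R$ is obtained by deleting tuples and then applying one permutation of $D$ to all the relations. An *$S$-bit scheme* keeps $S\geq 1$ bits per relation, updates them upon each insertion into that relation, and computes its estimate from the $r$ signatures. It has free shared and private randomness and unlimited time, and it need not support deletions.

Let $\mathrm{OPT}_S(\mathbf R)$ be the infimum of the numbers $e$ for which some $S$-bit scheme has error at most $e$, with probability at least $2/3$, on every insertion sequence that builds a sub-instance of $\mathbf R$. The scheme may depend on $\mathbf R$. Sub-instances are included because it could otherwise just print $J$.

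For $t\ge25r^2n^2$, we show that $\mathrm{OPT}_S\ge(\frac12-\epsilon)\Gamma_k$ once $k$ exceeds $S$ by a factor $\mathrm{poly}(r/\epsilon)\log^2n$ (Theorem 3.2). Our main result follows (Theorem 4.1). For such domains, one scheme with $\mathrm{poly}(r/\epsilon)\,S\log^4t$ words per relation returns, on every instance and with probability at least $0.9$, an estimate $Y$ with

$$J-(2+\epsilon)\,\mathrm{OPT}_S(\mathbf R)\le Y\le J+\epsilon\,\mathrm{OPT}_S(\mathbf R).$$

The constant 2 cannot be lowered with $o(n)$ bits (Theorem 4.2).

**Related work.** The tug-of-war bound has been refined several times. Count-Min [CM05] has error $O(n^2/k)$. Skimmed sketches [GGR04, GKS05] and JoinSketch [WCL+23] treat frequent values separately, which leads to bounds in terms of residual frequencies. Hash-based sampling [VMZC15] has variance $O((d/k)\sum_iw_i^2)$ for relations with $d$ distinct values. For static data, weighted sampling [BDF+23, DFM+24] has error $O(\max(\|f_+\|\|g\|,\|f\|\|g_+\|)/\sqrt k)$. We compare these bounds with $\Gamma_k$ in Section 4.

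The lower bound of [AGMS02], and the tight self-join lower bounds of [BZ25, SWZ26], concern worst-case data. The instance optimality in [AIM+20] concerns running time with access to the full tables. Our benchmark combines optimality up to renaming [GKN20] with optimality over subsets of the data, as used in differential privacy [DFY+22].

Our data structure is built from known parts. Finding frequent values in nested samples is due to Indyk and Woodruff [IW05], and also underlies the universal sketch for symmetric norms of a single stream [BBC+17]. Our basic estimator is a variant of the recursion of Braverman and Ostrovsky [BO10]. Their analysis assumes that all large terms of the sum can be found. This fails for joins, because $w_i$ can be large while $i$ is hidden in one relation.

Our lower bound combines a version of the needle problem [AMS99, KPW21, LZ23] with the data processing approach to correlation estimation [HLPS19]. What is new is the quantity (1) and the proof that it governs the error of every instance from both sides.

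**Outline.** Section 2 presents the algorithm and Section 3 the lower bound. Section 4 compares the algorithm with other schemes, and Section 5 concludes.

## 2 Tracking Join Sizes

### 2.1 A building block

For an integer $K<t$ and a nonnegative vector $x$ over $D$, let $\tau(x)=\big(\frac1K\sum_{j>K}x_{(j)}^2\big)^{1/2}$. We use three known linear sketches.

- CountSketch [CCF04], with $O(K\log t)$ words, returns $x'$ with $\|x'-x\|_\infty\le\tau(x)$ with probability at least $1-1/(2t)$.
- Tug-of-war [AMS99], with $O(\log t)$ words, estimates the squared norm of a real vector to within 10% with probability at least $1-1/(2t)$.
- A single CountSketch row $\Pi$, with $m$ buckets and 4-wise independent hashing, satisfies $\mathrm E\langle\Pi u,\Pi v\rangle=\langle u,v\rangle$ and $\mathrm{Var}\langle\Pi u,\Pi v\rangle\le2\|u\|^2\|v\|^2/m$ [CG05].

The next lemma combines them in the manner of skimming [GGR04].

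**Lemma 2.1** *For $0<\beta\le1$ there is a linear sketch of $x$, with $O(K\log t+K/\beta^2)$ words and $O(\log t)$ update time, that uses two independent seeds, called coarse and fine. It yields a set $H$, which does not depend on the fine seed, and a vector $\hat x$. With probability at least $1-1/t$ the coarse seed is such that, for $\tau=\tau(x)$:*

*(i) $\{i:x_i>9\tau\}\subseteq H\subseteq\{i:x_i>\tau\}$;*

*(ii) for every fixed $u$, over the fine seed, $\langle u,\hat x\rangle$ has mean $\langle u,x\rangle$ and variance at most $\beta^2\tau^2\|u\|^2$.*

**Proof.** The coarse seed selects the first two sketches, independently. Suppose that $\|x'-x\|_\infty\le\tau$, and let $\tilde x$ retain the $K$ largest entries of $x'$. Then

$$K\tau^2\le\|x-\tilde x\|^2\le11K\tau^2.$$

The left inequality holds because $\tilde x$ has at most $K$ nonzero entries. For the right one, the retained positions contribute at most $K\tau^2$. Match each of the top $K$ positions $i$ of $x$ that is not retained with a distinct retained position $j$ outside the top $K$. Then $x_i\le x_j+2\tau$, so $x_i^2\le2x_j^2+8\tau^2$. Hence the positions not retained contribute at most $2K\tau^2+8K\tau^2$.

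By linearity we can form the tug-of-war sketch of $x-\tilde x$. When it succeeds, it gives a number $\rho$ with $\tau\le\rho\le4\tau$, and $H=\{i:x'_i>2\rho\}$ satisfies (i). The fine seed selects $\Pi$ with $\lceil22K/\beta^2\rceil$ buckets. Then $\hat x=\tilde x+\Pi^{\mathsf T}\Pi(x-\tilde x)$ satisfies (ii). ∎

### 2.2 Algorithm first-sight

The algorithm examines successively sparser samples of the domain. It counts a value in the first sample in which all the relations report it. Given $r$, $k$ and $\epsilon$, put

$$\beta=\frac{\epsilon^2}{1000r},\qquad\kappa=\frac k{\beta^2},\qquad K=\lceil324\kappa\rceil,\qquad L=\lceil\log_2t\rceil .$$

If $K\ge t$ we store exact histograms. Otherwise we proceed as follows, with all random choices shared by the relations.

1. Choose independent hash functions $h_1,\dots,h_L:D\to\{0,1\}$, each uniform and pairwise independent. Let $U_0=D$ and $U_\ell=\{i\in U_{\ell-1}:h_\ell(i)=1\}$.
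2. For $1\le a\le r$ and $0\le\ell\le L$, choose an independent sketch $(a,\ell)$ as in Lemma 2.1. Every relation maintains all of these, applying sketch $(a,\ell)$ to its frequency vector restricted to $U_\ell$.
3. On a query $(R_1,\dots,R_r)$, let $H_{a,\ell}$ and $\hat f^{\,\ell}_a$ be the output of sketch $(a,\ell)$ of $R_a$. Put $H_\ell=U_\ell\cap\bigcap_aH_{a,\ell}$ and $N_\ell=H_\ell\setminus\bigcup_{j<\ell}H_j$, and compute
$$X=\sum_{\ell=0}^L2^\ell\sum_{i\in N_\ell}\prod_{a=1}^r\hat f^{\,\ell}_{a,i}.$$
4. Run $\lceil12/\epsilon\rceil$ independent copies of steps 1–3, and let $Y$ be the smallest result.

**Theorem 2.2** *Let $r\ge2$, $0<\epsilon\le1$ and $k\ge\log_2t$. After any sequence of insertions and deletions resulting in an instance $\mathbf R$, with probability at least $0.9$,*

$$J-(1+\epsilon)\Gamma_k(\mathbf R)\le Y\le J+\epsilon\,\Gamma_k(\mathbf R).$$

*The algorithm uses $\mathrm{poly}(r/\epsilon)\,k\log^2t$ words per relation and $\mathrm{poly}(r/\epsilon)\log t$ expected time per update.*

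**Proof.** The resource bounds follow from Lemma 2.1, since a value lies in at most two of the sets $U_\ell$ in expectation.

Let $A$ attain the minimum in (1). Write $w(A)=\sum_{i\in A}w_i$ and $v=\sum_{i\in D_+\setminus A}V_i$, so that $\Gamma=\Gamma_k=w(A)+\sqrt v$. We first study one copy. Sums over $i$ are restricted to $D_+$, and $\tau_{a,\ell}$ is the value of $\tau$ for $R_a$ restricted to $U_\ell$.

*The level of a value.* For $i\in D_+$ let

$$e_i=\max_a\sum_{j\in D}\min(1,f_{a,j}/f_{a,i})^2,$$

and let $\ell_i$ be the least $\ell\ge0$ with $e_i\le2^{\ell+1}\kappa$. Since $e_i\le t$, we have $\ell_i\le L$.

If $\ell_i\ge1$, then $c_i\ge e_i-k\ge2^{\ell_i-1}\kappa$. Therefore

$$2^{\ell_i}w_i^2\le2\beta^2V_i\qquad(\ell_i\ge1).\tag{3}$$

If $\ell_i=0$, then at most $2\kappa\le K$ values have frequency at least $f_{a,i}$ in $R_a$. So $K\tau_{a,0}^2/f_{a,i}^2\le c_i$, and for every $a$,

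$$w_i^2\,\tau_{a,0}^2/f_{a,i}^2\le\beta^2V_i\qquad(\ell_i=0).\tag{4}$$

*A good event.* Let $\mathcal G$ be the event that all $r(L+1)$ sketches used in step 3 satisfy (i) and (ii), and that $f_{a,i}>9\tau_{a,\ell_i}$ for all $a$ and all $i\in D_+$. It does not depend on the fine seeds.

Fix $a$ and a level $\ell$ that equals some $\ell_i$. Let $x$ be the least $f_{a,i}$ with $\ell_i=\ell$. The sum $\sum_{j\in U_\ell}\min(1,f_{a,j}/x)^2$ has mean at most $2\kappa$. By pairwise independence its variance is also at most $2\kappa$, so it is below $4\kappa$ except with probability $1/(2\kappa)$. In that case fewer than $K$ sampled values have frequency at least $x$, and the squares of the other sampled frequencies sum to less than $4\kappa x^2$. Thus $\tau_{a,\ell}<x/9$. As $L+1\le2k$ and $t>2\kappa$,

$$\mathrm{Prob}(\text{not }\mathcal G)\le r(L+1)\Big(\frac1t+\frac1{2\kappa}\Big)\le2r\beta^2.\tag{5}$$

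*The sampling error.* For $i\in D_+$, let $\nu_i$ be the smaller of $\ell_i$ and the first $\ell$ with $i\in H_\ell$ (if there is one). Put $M_i=2^{\nu_i}\mathbf 1[i\in U_{\nu_i}]$. Then

$$M_i-1=\sum_{\ell<\ell_i}2^\ell\,\mathbf 1[i\in U_\ell,\ \nu_i>\ell]\,\big(2h_{\ell+1}(i)-1\big).$$

The indicator is determined by the coarse seeds and $h_1,\dots,h_\ell$. Hence each term has mean zero, and terms with different pairs $(i,\ell)$ are orthogonal. So the $M_i$ are uncorrelated, $\mathrm EM_i=1$, and $\mathrm EM_i^2\le2^{\ell_i}\mathrm EM_i=2^{\ell_i}$. Also $M_i=1$ when $\ell_i=0$. By (3),

$$\mathrm E\Big|\sum_{i\notin A}(M_i-1)w_i\Big|\le\sqrt{2\beta^2v}\le r\beta\Gamma.\tag{6}$$

On $\mathcal G$, each $H_\ell$ is contained in $D_+$, and each $i\in D_+$ that lies in $U_{\ell_i}$ also lies in $H_{\ell_i}$. Consequently $i\in N_\ell$ implies $\ell\le\ell_i$ and $M_i=2^\ell$, while $M_i=0$ if $i$ is in no $N_\ell$. With exact frequencies, step 3 would therefore return $X_0=\sum_iM_iw_i$.

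*The error in the frequencies.* Fix the $h_\ell$ and the coarse seeds so that $\mathcal G$ holds. At level $\ell$,

$$\sum_{i\in N_\ell}\Big(\prod_a\hat f^{\,\ell}_{a,i}-w_i\Big)=\sum_{a=1}^r\ \sum_{i\in N_\ell}(\hat f^{\,\ell}_{a,i}-f_{a,i})\prod_{a'<a}\hat f^{\,\ell}_{a',i}\prod_{a'>a}f_{a',i}.$$

The fine seeds are independent, so the $r$ inner sums have mean zero and are orthogonal. For $i\in N_\ell$ we have $\tau_{a,\ell}<f_{a,i}$ by (i), and so $\mathrm E(\hat f^{\,\ell}_{a,i})^2\le(1+\beta^2)f_{a,i}^2$. Apply (ii) to each inner sum, conditionally on the earlier fine seeds. Since $(1+\beta^2)^r\le2$, the variance at level $\ell$ is at most

$$2\beta^2\sum_{i\in N_\ell}w_i^2\sum_a\tau_{a,\ell}^2/f_{a,i}^2 .$$

The levels are independent. Using (4) when $i\notin A$ and $\ell_i=0$, and bounding each ratio by 1 otherwise, we find that the conditional second moment of $X-X_0$ is at most $2r\beta^2W$, where

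$$W=\sum_{i\in A}M_i^2w_i^2+\sum_{i\notin A,\ \ell_i\ge1}M_i^2w_i^2+\sum_{i\notin A,\ \ell_i=0}\beta^2V_i.$$

Let $\mu=\sum_{i\in A}M_iw_i$. The first sum in $W$ is at most $\mu^2$. By (3), the other two together have expectation at most $2\beta^2v$. Hence $\mathrm E\sqrt W\le w(A)+\sqrt{2\beta^2v}\le\Gamma$, and

$$\mathrm E\big(|X-X_0|\,\mathbf 1_{\mathcal G}\big)\le\sqrt{2r}\,\beta\Gamma\le r\beta\Gamma.\tag{7}$$

*Taking the minimum.* Write $X=J-w(A)+\mu+\xi$, where $\xi=X-X_0+\sum_{i\notin A}(M_i-1)w_i$. By (5)–(7) and Markov's inequality,

$$\mathrm{Prob}(|\xi|>\epsilon\Gamma/2)\le4r\beta/\epsilon+2r\beta^2\le6r\beta/\epsilon .$$

There are at most $13/\epsilon$ copies, so all of them have $|\xi|\le\epsilon\Gamma/2$ except with probability $0.078$. Since $\mu\ge0$, this gives the lower bound on $Y$.

Since $\mathrm E\mu=w(A)$, a copy has $\mu>(1+\epsilon/2)w(A)$ with probability at most $(1+\epsilon/2)^{-1}\le2^{-\epsilon/2}$. Thus, except with probability $2^{-6}$, some copy has $\mu\le w(A)+\epsilon\Gamma/2$. This gives the upper bound on $Y$. The total failure probability is below $0.1$. ∎

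The median of $O(\log(1/\delta))$ runs reduces the failure probability to $\delta$. We have not optimized the query time: as described, a query scans the domain.

## 3 Lower Bounds for Every Instance

We construct two random sub-instances whose join sizes differ by almost $\Gamma_k$, and show that a small signature cannot tell them apart.

### 3.1 Hiding many secrets at once

All random variables in this subsection take finitely many values, and information is measured in nats. Call a pair $(X,Z)$ *$\eta$-hiding* if $I(W;Z)\le\eta\,I(W;X)$ whenever $W$ is a randomized function of $X$.

We need two examples. Let $X=(x_1,\dots,x_u)$ have independent coordinates, and let $j$ be an independent uniform index. Recall that $\sum_{l}I(W;x_l)\le I(W;X)$.

**(H1)** If $Z=x_j$, the pair is $(1/u)$-hiding. Indeed, $I(W;Z)\le I(W;Z,j)=\frac1u\sum_lI(W;x_l)$.

**(H2)** Suppose that the $x_l$ are fair bits and $Z=(j,z)$, where $z$ is $x_j$ flipped with probability $(1-m)/2$. Then the pair is $(m^2/u)$-hiding. This follows in the same way from the strong data processing inequality for the binary symmetric channel [AG76], which gives $I(W;z\mid j=l)\le m^2I(W;x_l)$.

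Now let $Z=(Z_i)$ be a list of independent secrets. Data arrive in rounds $p=1,\dots,n$, and the data of round $p$ are $X_p=(X_{p,i})_i$. Under the *planted* law $Q$, all the $X_{p,i}$ are independent given $Z$, and the law of $X_{p,i}$ depends only on $Z_i$. Under the *null* law $P$, the variables $Z,X_1,\dots,X_n$ are independent, with the same marginals as under $Q$.

The next proof uses the standard tensorization of data processing inequalities, followed by a chain rule for Hellinger distance in the spirit of [Jay09].

**Lemma 3.1** *Suppose that under $Q$ every pair $(X_{p,i},Z_i)$ is $\eta_p$-hiding. Let $\sigma_0$ be fixed, and let $\sigma_p=\Psi_p(\sigma_{p-1},X_p)$ be states of $s$ bits, for deterministic maps $\Psi_p$. If $s\sum_p\eta_p\le10^{-6}$, then every event $\mathcal B$ determined by $Z$ and the states satisfies $P(\mathcal B)-Q(\mathcal B)\le0.15$.*

**Proof.** Fix $p$ and a state $\sigma$, and let $W=\Psi_p(\sigma,X_p)$. Under $Q$ the pairs $(X_{p,i},Z_i)$ are independent, so

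$$\begin{aligned}I(W;Z)&=\sum_iI(W,Z_{<i};Z_i)\le\sum_iI(W,X_{p,<i};Z_i)\\&\le\eta_p\sum_iI(W,X_{p,<i};X_{p,i})=\eta_pI(W;X_p)\le\eta_ps.\end{aligned}$$

Let $P_p(\cdot\mid\sigma)$ be the law of $W$, and let $Q_p(\cdot\mid\sigma,z)$ be its planted law given $Z=z$. These are the transition probabilities of the states under $P$ and $Q$. Put

$$\phi_p(\sigma,z)=\sum_{\sigma'}\Big(\sqrt{P_p(\sigma'\mid\sigma)}-\sqrt{Q_p(\sigma'\mid\sigma,z)}\Big)^2.$$

This is at most the Kullback–Leibler divergence of $Q_p$ from $P_p$, so $\mathrm E_Z\,\phi_p(\sigma,Z)\le\eta_ps$ for every $\sigma$.

From now on expectations are under $P$, where $\sigma_{p-1}$ is independent of $Z$. Writing $\phi_p=\phi_p(\sigma_{p-1},Z)$, we get $\mathrm E\sum_p\phi_p\le10^{-6}$. Define

$$\delta_p=\sqrt{Q_p(\sigma_p\mid\sigma_{p-1},Z)/P_p(\sigma_p\mid\sigma_{p-1})}-1.$$

Given $Z$ and the earlier states, $\delta_p$ has mean $-\phi_p/2$ and second moment at most $\phi_p$. Hence $\mathrm E\sum\delta_p^2\le10^{-6}$. Since the $\delta_p+\phi_p/2$ are martingale differences, also $\mathrm E|\sum\delta_p|\le10^{-3}+10^{-6}$.

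By Markov's inequality, with probability at least $0.95$ we have both $\sum\delta_p^2\le0.01$ and $|\sum\delta_p|\le0.04$. In that case $\ln(1+\delta_p)\ge\delta_p-\delta_p^2$ for all $p$, so the likelihood ratio $\prod_p(1+\delta_p)^2$ is at least $e^{-0.1}>0.9$. Thus $Q(\mathcal B)\ge0.9\,(P(\mathcal B)-0.05)\geq P(\mathcal B)-0.15$. ∎

### 3.2 The lower bound

**Theorem 3.2** *There is an absolute constant $C$ such that the following holds. Let $\mathbf R$ be any instance of $r\ge 2$ relations with at most $n$ tuples each, over a domain of size $t\ge25r^2n^2$. If $0<\epsilon<1/2$ and $k\ge Cr^2\epsilon^{-3}S\log^2n$, then*

$$\mathrm{OPT}_S(\mathbf R)\ge\big(\tfrac12-\epsilon\big)\Gamma_k(\mathbf R).$$

**Proof.** Put $\theta=\epsilon/4$, $\lambda=\lceil1+\ln n\rceil$ and $q=10^6rS\lambda$. We choose $C$ so that $k\ge64rq\lambda/\theta^3$. We may assume that $\Gamma=\Gamma_k>0$, so the set $T_0=\{i\in D_+:V_i>0\}$ is nonempty.

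*Step 1: dividing the error among the values.* For $i\in T_0$, let $a(i)$ attain the maximum in the definition of $c_i$. Write $f_i=f_{a(i),i}$ and $g_i=w_i/f_i$. Let $b_i$ be an index $j>k$ that maximizes $j\min(f_{a(i),(j)},f_i)^2$, and let $y_i=\min(f_{a(i),(b_i)},f_i)$. Then $y_i\ge1$ and $b_i\le n$. Since $\sum_{j\le n}1/j\le\lambda$ and $b_i>k$,

$$V_i':=\lambda b_iy_i^2g_i^2/k\ \ge\ \max(V_i,\ y_i^2g_i^2).\tag{8}$$

By continuity there is a $\Delta>0$ such that the numbers

$$d_i=\min\Big(w_i,\frac{V_i'}{\theta^2\Delta}\Big)\qquad(i\in T_0)$$

sum to $\Delta$. Take $A=\{i\in T_0:d_i=w_i\}$ in (1). Every other $i\in T_0$ has $V_i\le\theta^2\Delta d_i$, so

$$\Gamma\le(1+\theta)\Delta.\tag{9}$$

Let $m_i=4d_i/(y_ig_i)$. Then

$$\sum_{i\in T_0}\frac{qm_i^2}{b_i}=\frac{16q\lambda}k\sum_{i\in T_0}\frac{d_i^2}{V_i'}\le\frac{16q\lambda}{k\theta^2}\le\frac\theta{4r}.\tag{10}$$

*Step 2: signals and decoys.* Form $r$ disjoint pools by assigning the values independently, each going to pool $a$ with probability $\theta/(2r)$ for each $a$, and otherwise to no pool. By Markov's inequality, with probability at least $1/2$ the pooled values of $T_0$ have total $d_i$ at most $\theta\Delta$.

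By the Chernoff bound, except with probability $rn\,e^{-\theta k/(16r)}<1/2$, pool $a$ contains at least $\theta b/(4r)$ of the $b$ most frequent values of $R_a$, for all $a$ and all $k<b\le n$. Ties in frequency are broken in a fixed way.

Fix pools with both properties. Let $T$ be the set of unpooled values in $T_0$, which we call *signals*. Then

$$\sum_{i\in T}d_i\ge(1-\theta)\Delta.\tag{11}$$

Give each signal $i$ its own $\lfloor qm_i^2\rfloor$ *decoys*, taken from pool $a(i)$ among the $b_i$ most frequent values of $R_{a(i)}$. This can be done greedily in order of increasing $b_i$: by (10), the demand up to and including $i$ is at most $\theta b_i/(4r)$. Each decoy of $i$ has frequency at least $y_i$ in $R_{a(i)}$.

*Step 3: the insertion sequences.* We build new relations $R'_1,\dots,R'_r$ in $n$ rounds, followed by a final stage that depends only on the secrets. The random choices for different signals are independent.

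A signal is *large* if $m_i\ge1$. For such a signal put $s_i=\lceil m_i/4\rceil$. Then $s_i\le m_i$ and $s_i\le\lceil f_i/y_i\rceil\le n$. Write $\min(f_i,s_iy_i)$ as a sum of $s_i$ integers $y_{i,p}\in[1,y_i]$.

- The secret $Z_i$ is uniform in $D$.
- In each round $p\le s_i$, draw a list $X_{p,i}$ of $qs_i$ independent uniform values. In the planted case, overwrite a uniformly chosen entry with $Z_i$. Insert $y_{i,p}$ copies of each entry into $R'_{a(i)}$.
- In the final stage, insert $f_{a,i}$ copies of $Z_i$ into $R'_a$ for every $a\ne a(i)$.

A signal is *small* if $m_i<1$. Reserve for each such signal its own fixed set of $u_i=1+\lfloor qm_i^2\rfloor$ values.

- The secret is $Z_i=(v_i,z_i)$, consisting of a uniform reserved value and an independent fair bit.
- In round 1, draw a list $X_{1,i}$ of independent fair bits, one per reserved value. In the planted case, replace the bit of $v_i$ by $z_i$ flipped with probability $(1-m_i)/2$. Insert into $R'_{a(i)}$ exactly $y_i$ copies of each value whose bit is 1.
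- In the final stage, if $z_i=1$, insert $f_{a,i}$ copies of $v_i$ into $R'_a$ for every $a\ne a(i)$.

All other $X_{p,i}$ are constant. By (H1) and (H2), under the planted law each pair $(X_{p,i},Z_i)$ is $\eta_p$-hiding with $\eta_p=1/(qp)$. The $r$ signatures of an $S$-bit scheme have $rS$ bits in total, and $rS\sum_p\eta_p\le10^{-6}$.

Fix the shared randomness of the scheme and, separately for each round and for the final stage and query, its private coins. The estimate is then a function of $Z$ and of the signatures after round $n$. We apply Lemma 3.1 and average over the fixed randomness. For every threshold $x$, this gives

$$P(\text{estimate}<x)-Q(\text{estimate}<x)\le0.15.\tag{12}$$

*Step 4: the result is a sub-instance.* Consider the reserved values, the large secrets, and the list entries of large signals before overwriting. A large signal has $qs_i^2\le\lfloor qm_i^2\rfloor$ entries. So the number of these objects is at most the number of signals and decoys, which is at most $rn$. They are all distinct except with probability $(rn)^2/(2t)\le1/50$.

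Suppose that they are distinct. Map each large signal $i$ to $Z_i$, and map decoys of $i$ onto the entries that were not overwritten. Map each small signal $i$ to $v_i$, and its decoys onto its other reserved values. This map is injective, so it extends to a permutation of $D$. No image has a larger frequency in $R'_a$ than its preimage has in $R_a$. Thus $(R'_1,\dots,R'_r)$ is a sub-instance of $\mathbf R$.

*Step 5: the join sizes.* Define $J'$ as the sum of the following independent contributions.

- A large signal contributes $0$ under $P$, and $g_i\min(f_i,s_iy_i)\ge d_i$ under $Q$.
- A small signal contributes $y_ig_i$ if $z_i$ and the bit of $v_i$ are both 1, and $0$ otherwise. The former has probability $1/4$ under $P$ and $(1+m_i)/4$ under $Q$, so the two means differ by $d_i$.

The image of a decoy occurs in at most one relation. Hence $J'$ is the join size whenever the objects in Step 4 are distinct. By (11), the means of $J'$ satisfy $\mathrm E_QJ'-\mathrm E_PJ'\ge(1-\theta)\Delta$.

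A small signal has $d_i<y_ig_i\le w_i$, so (8) gives $y_i^2g_i^2\le V_i'=\theta^2\Delta d_i$. Under either law, therefore, $\mathrm{Var}(J')\le\theta^2\Delta^2/4$. By Chebyshev's inequality, $J'$ is within $3\theta\Delta$ of its mean except with probability $1/36$.

Suppose now that the scheme has error at most $(\frac12-4\theta)\Gamma$ with probability at least $2/3$ on every sub-instance. By (9),

$$\big(\tfrac12-4\theta\big)\Gamma+3\theta\Delta<\tfrac12(1-\theta)\Delta.$$

Let $x$ be the midpoint of the two means. Since $1/50+1/36<0.05$, the estimate is below $x$ with probability at least $2/3-0.05$ under $P$, and at most $1/3+0.05$ under $Q$. The difference exceeds $0.15$, contradicting (12). ∎

## 4 Analytical Comparison with Other Schemes

### 4.1 Arbitrary tracking schemes

**Theorem 4.1** *Let $r\ge2$, $S\ge1$, $0<\epsilon\le1$ and $t\ge25r^2n^2$. Algorithm first-sight can be run with $\mathrm{poly}(r/\epsilon)\,S\log^4t$ words per relation so that the following holds. For every instance $\mathbf R$ with at most $n$ tuples per relation, built by insertions and deletions, with probability at least $0.9$,*

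$$J-(2+\epsilon)\,\mathrm{OPT}_S(\mathbf R)\le Y\le J+\epsilon\,\mathrm{OPT}_S(\mathbf R).$$

*In particular, given any bound $e\ge\mathrm{OPT}_S(\mathbf R)$, the estimate $Y+e$ has error at most $(1+\epsilon)e$ with this probability.*

**Proof.** Apply Theorems 2.2 and 3.2 with $\epsilon'=\epsilon/10$ and a sufficiently large $k=O(r^2\epsilon^{-3}S\log^2t)$. Then $\Gamma_k\le\mathrm{OPT}_S/(\frac12-\epsilon')$. It remains to note that $(1+\epsilon')/(\frac12-\epsilon')\le2+\epsilon$ and $\epsilon'/(\frac12-\epsilon')\le\epsilon$. ∎

Consider any class of such instances that is closed under taking sub-instances. Examples are the classes given by upper bounds on self-join sizes, other frequency moments, or sorted frequencies. If some $S$-bit scheme has additive error $e$ on the class, then our signatures give error $(1+\epsilon)e$. If some $S$-bit scheme has error $\gamma\max(B,J)$, for a sanity bound $B$, then ours has error $(2+\epsilon)\gamma\max(B,J)$, because passing to a sub-instance cannot increase $J$.

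**Theorem 4.2** *Let $c<2$, $S\ge1$ and $t\ge n$. Suppose that a scheme has error at most $c\cdot\mathrm{OPT}_S(F,G)$, with probability at least $2/3$, on all pairs of relations with at most $n$ tuples. Then its signatures have $\Omega(n)$ bits.*

**Proof.** Let $F$ be a subset of $\{1,\dots,n\}$, and let $G$ be a single tuple with value $i$. If $i\notin F$, every sub-instance has an empty join. So $\mathrm{OPT}_S=0$, and a correct estimate is $0$. If $i\in F$, the constant answer $1/2$ shows that $\mathrm{OPT}_S\le1/2$, so a correct estimate is positive. The signature of $F$ therefore solves the Index problem on $n$ bits, whose randomized one-way complexity is $\Omega(n)$ [KNR99]. ∎

### 4.2 Earlier guarantees

Let $r=2$. By Fact 1.1, $\Gamma_k$ is at most the tug-of-war bound and, up to a constant, the weighted sampling bound. Since $\|\bar f\|^2\le f_{(k)}(n-kf_{(k)})\le n^2/(4k)$, it is at most the Count-Min bound $n^2/k$. If each relation has at most $d$ distinct values, then $c_i\le d$, so $\Gamma_k^2$ is at most the hash-based sampling bound $(d/k)\sum_iw_i^2$.

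The gain over all of these can be polynomial on Zipfian data. Let $h\ge4$, $d=h^2$, and $f_i=\lceil(d/i)^2\rceil$ for $i\le d$. Obtain $g$ from $f$ by exchanging the frequencies of $i$ and $d+1-i$ for each $i\le h$. Thus the most popular values of each relation are rare in the other. Here $n=\Theta(h^4)$ and $J=\Theta(h^5)$.

Take $A$ to be the $2h$ exchanged values, which contribute $O(h^4)$. Every other value has $c_i=O(i)$, so their $V_i$ sum to $O(\frac1k\sum_{i>h}i(d/i)^8)=O(h^{10}/k)$. Hence $\Gamma_k=O(J/h+J/\sqrt k)$. For large $h$, each guarantee needs the following storage to give a small constant relative error.

| Guarantee | Error bound on this instance | Words |
|---|---|---|
| Tug-of-war | $h^8/\sqrt k$ | $h^6$ |
| Weighted sampling | $h^8/\sqrt k$ | $h^6$ |
| Count-Min | $h^8/k$ | $h^3$ |
| Exact histogram | $0$ | $h^2$ |
| Residual bound in (2), for $k\le d/2$ | $h^8/k^2$ | $h^{3/2}$ |
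| Hash-based sampling | $h^{11/2}/\sqrt k$ | $h$ |
| Theorem 2.2 | $h^4+h^5/\sqrt k$ | $\log^3t$ |

**A remark on logarithmic factors.** On some instances $\Gamma_k$ is comparable to the tug-of-war bound, and then the factor $\log^2t$ is a loss. To avoid it, keep a tug-of-war signature of the same total size $s$ alongside ours. By Theorem 2.2 and Lemma 4.4 of [AGMS02], with probability $0.95$ it yields an interval of length $O(\sqrt{\mathrm{SJ}(F)\mathrm{SJ}(G)/s})$ that contains $J$. Move $Y$ to the nearest point of this interval. With probability at least $0.85$, the result satisfies both error bounds.

## 5 Conclusions

For joins on a common attribute, the quantity $\Gamma_k$ refines the self-join bound of [AGMS02]. Over domains of at least quadratic size, it describes the best tracking error of each instance, up to a polylogarithmic factor in storage. One linear signature comes within a factor $2+\epsilon$ of that error without knowing the instance, and 2 is the best constant. Since the lower bound uses only insertions, deletions add little to the cost.

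For fixed $r$ and $\epsilon$, our storage exceeds that of the competing scheme by a factor $O(\log^5t)$ in bits, and we do not know how much of this is necessary. The constants are large, and we have made no experiments. The lower bound does not cover signatures computed offline or small domains. Joins on several different attributes remain open.
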